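# The Energy–Reliability Trade-off of Compressive Sensing Decoders: Matching Limits and Implementations

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much energy must a compressive sensing decoding circuit spend to reach a given error probability? We answer this up to constant factors in the information-friction model, where energy is measured in *bit-meters*. Consider signals of length $n$ with $k\ge n^{\gamma}$ non-zero entries, and $m$ measurements with $C_0k\le m\le n^{1-\gamma}$. For every error probability $0\le\varepsilon\le 1/2$, the least possible number of bit-meters is
$$\Theta\left(\sqrt{\frac nm}\left(k+\min\left\{k,\frac{\log(1/\varepsilon)}{\log(m/k)}\right\}^{3/2}\right)\right).$$
Li, Bakshi and Grover obtained error probability $O(k^{-1/2})$ from $\Theta(k)$ measurements and $O(\sqrt{nk})$ bit-meters. Resources of the same order in fact give $\exp(-k^{2/3})$, and the exponent $2/3$ is optimal. The result also corrects the dependence on $\varepsilon$ in their lower bound.

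## I. Introduction

Compressive sensing recovers a $k$-sparse vector of length $n$ from few linear measurements [3], [4]. For exactly sparse vectors, $O(k)$ measurements and $O(k)$ decoding steps are enough [5]. The number of measurements needed for a very small failure probability has also been studied [6].

On a chip, the energy of decoding depends on how far the data travel. Grover's *information-friction* model [2] charges each bit for this distance, and the spatial computer of [9] does the same for words. For channel decoders with a fixed message schedule, the energy per bit grows at least like $\sqrt{\log(1/\varepsilon)}$ [2], [7]. Blake recently attained this growth up to polylogarithmic factors in the VLSI model [8]. We ask the corresponding question for sparse recovery: *what does reliability cost a compressive sensing decoder?*

The closest work is that of Li, Bakshi and Grover [1], and we know of no later improvement of it. For $k=n^{1-\beta}$ and $m=\Theta(k)$, they give circuits with $O(\sqrt{nk})$ bit-meters, constant precision and error probability $O(k^{-1/2})$. They also state a lower bound proportional to $\sqrt{\log(1/\varepsilon)}$, which meets their construction at that error probability.

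We determine the whole trade-off, down to zero error and for a wide range of $m$. When $m$ is a large constant multiple of $k$, the energy stays at $\Theta(\sqrt{nk})$ until $\log(1/\varepsilon)$ reaches $k^{2/3}$. It then grows like $\log^{3/2}(1/\varepsilon)$ and levels off at $\Theta(k\sqrt n)$.

Section II gives the model and Section III the results. Section IV explains the ideas and Section V describes the circuit. Appendices A–C contain the two decoding subroutines and all proofs.

## II. Background and Definitions

Throughout, $\gamma\in(0,1)$ is fixed, $n$ is sufficiently large, and
$$n^\gamma\le k,\qquad 2k\le m\le n^{1-\gamma}.$$
Implied constants depend only on $\gamma$ and, in statements about $m=\Theta(k)$, on the bound for $m/k$. We write $\log$ for $\log_2$.

### A. Compressive Sensing

**Definition 1 (Sparsity Model).** The support $S$ is a uniformly random $k$-subset of $\{1,\dots,n\}$. An *input vector* is any $X\in\mathbb R^n$ with support $S$ and $1/n\le\|X\|_\infty\le1$. The *output vector* is $Y=\mathcal AX$, where the complex *encoding matrix* $\mathcal A$ has at most $m$ rows.

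Individual non-zero entries may be arbitrarily small. Some lower limit on $\|X\|_\infty$ is unavoidable, because a circuit that exchanges finitely many bits has finitely many possible outputs.

**Definition 2 (Precision).** Fix $1\le q\le\infty$ and a *precision* $2\le Q\le\log n$. A *recovery vector* $\hat X$ is *accurate* if $\|X-\hat X\|_q\le2^{-Q}\|X\|_q$.

### B. Implementation Model

**Definition 3 (Decoding Circuit).** A circuit has one *input-node* for each entry of $Y$, which it stores exactly, and one *output-node* for each coordinate of $\hat X$. The nodes occupy distinct points of a planar lattice, whose minimum distance is our unit of length. Any two nodes are joined by a link.

A run lasts at most $n^2$ rounds. In each round, a node sends one bit or nothing on each link, as a measurable function of what it stores and has received. At the end, each output-node declares its entry, which is zero if it has received nothing.

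As in the algorithms of [1], the traffic depends on the data, silence is free, and local computation is not charged. The deadline is our addition, and any larger fixed power of $n$ gives the same results. Without a deadline, the arrival time of one bit could carry unlimited information.

**Definition 4 (Bit-meters).** The *bit-meters* $\mu$ of a run is the sum, over all bits sent, of the Euclidean distance from sender to receiver.

**Definition 5 (Block Error Probability).** Given a budget $E$, a run *succeeds* if $\hat X$ is accurate and $\mu\le E$. A support is *bad* if the run fails for some input vector with that support. We put $P_e(E)=\Pr[S\text{ is bad}]$.

Thus $P_e(E)$ is the average block error probability for the worst choice of non-zero values. Let $\mu^*(\varepsilon)$ be the infimum of the budgets $E$ for which some matrix and circuit have $P_e(E)\le\varepsilon$.

## III. Main Results

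For $0\le\varepsilon\le1/2$, define
$$s=\min\left\{k,\ \frac{\log(1/\varepsilon)}{\log(m/k)}\right\},$$
with $s=k$ when $\varepsilon=0$. We begin with the limit that applies to all circuits.

**Theorem 1 (Lower Bound).** For every encoding matrix and decoding circuit, $P_e(E)\le\varepsilon$ implies
$$E=\Omega\big(\sqrt{n/m}\,(k+s^{3/2})\big).$$

**Corollary 1 (Scaling for Lower Bound).** Let $m=\Theta(k)$.

1. Error probability at most $1/2$ requires $E=\Omega(\sqrt{nk})$.
2. If $E=O(\sqrt{nk})$, then $P_e(E)\ge\exp(-O(k^{2/3}))$.
3. Zero error requires $E=\Omega(k\sqrt n)$.

The next theorem attains this limit.

**Theorem 2 (Upper Bound).** There is $C_0=C_0(\gamma)$ such that, for $m\ge C_0k$ and $0\le\varepsilon\le1/2$, some real encoding matrix and some circuit on $\mathbb Z^2$ have the following properties.

1. The number of measurements is at most $m$.
2. The precision is $Q=\log n$, for all $q$ simultaneously.
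3. $P_e(E)\le\varepsilon$ for a budget $E=O\big(\sqrt{n/m}\,(k+s^{3/2})\big)$.
4. If $m=\Theta(k)$, no run exceeds this budget, even on a bad support.

**Corollary 2 (Order-tight Bound).** For $m\ge C_0k$ and $0\le\varepsilon\le1/2$,
$$\mu^*(\varepsilon)=\Theta\big(\sqrt{n/m}\,(k+s^{3/2})\big).$$
In particular, let $k=n^{1-\beta}$ with $\beta\in(0,1)$. Then $\Theta(k)$ measurements and $O(\sqrt{nk})$ bit-meters achieve error probability $\exp(-k^{2/3})$, and cannot achieve $\exp(-\omega(k^{2/3}))$.

After a random permutation of the coordinates, the circuit succeeds on each fixed input vector with probability at least $1-\varepsilon$. The following table compares orders of growth for $m=\lceil C_0k\rceil$.

| $\varepsilon$ | Lower bound stated in [1] | Upper bound in [1] | Corollary 2 |
|---|---|---|---|
| constant | $\sqrt{nk/\log n}$ | $\sqrt{nk}$ | $\sqrt{nk}$ |
| $\Theta(k^{-1/2})$ | $\sqrt{nk}$ | $\sqrt{nk}$ | $\sqrt{nk}$ |
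| $\exp(-k^{2/3})$ | $k^{1/3}\sqrt{nk/\log n}$ | none | $\sqrt{nk}$ |
| $0$ | $k\sqrt{n/\log n}$ | none | $k\sqrt n$ |

The third row shows that Corollary 1 of [1] does not hold for the energy of a run. Its proof argues that each sub-circuit must spend heavily on some rare input, and then adds over sub-circuits. Such addition is valid when the traffic is fixed in advance. In that case, however, every output-node must receive a bit and $\mu=\Omega(n)$, so the upper bound of [1] also needs data-dependent traffic. With such traffic, the rare inputs of different sub-circuits need not occur together. We use no result of [1].

The construction settles orders of growth only. Its constants are large, and its local computations use exhaustive search.

## IV. Main Ideas

### A. Lower Bound

Most output-nodes are at distance $\Omega(\sqrt{n/m})$ from all input-nodes. This gives the term $k\sqrt{n/m}$.

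For the other term, we find $\Theta(sn/m)$ output-nodes that have few input-nodes within distance of order $\sqrt{sn/m}$. With probability at least $2\varepsilon$, they hold $\Theta(s)$ non-zero entries, far more than the nearby input-nodes can describe. Then $\Omega(s)$ bits must cross that distance. The tiling and the concentric cuts follow the stencil method of [2] and [1].

Since an input-node stores an exact number, we must also limit what it can know. We show that each measurement reveals only $O(\log n)$ bits about the support, whatever the matrix. A similar principle for approximate sparse recovery appears in [10]. Our proof uses the classical choice of a basis of maximal volume (see [11]).

### B. Upper Bound

From the Chain Algorithm of [1] we take the idea of decoding in small squares and passing unresolved entries to larger ones. The difficulty is that a square may not know that it is overloaded. If it has more non-zero entries than measurements, they can lie in the kernel, and the square then looks empty. Checking every square at every scale would cost too many measurements and too much energy. We use three devices instead.

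1. **Advice.** A compact group of input-nodes decodes $\Theta(\log n)$ cells at once. It sends out a single word, which tells the local decoders how many entries to look for.
2. **Simulation.** Larger decoders store copies of the smaller decoders' measurements. They can therefore predict the mistakes made below them and send only corrections.
3. **Overload detection.** Small monitors check one another in a bounded number of layers. Hiding an overload from one layer forces polynomially more hidden overloads in the next, which soon becomes impossible.

The third device uses majority votes on expanders, as in expander codes [12]. Its alternation of merging and splitting resembles Dinur's gap amplification [13].

## V. Algorithm Description

### A. Layout

Let $K=K(\gamma)$ be the constant of Lemma 5. Choose powers of four $n'\in[n,4n)$ and $M\in(m/(4K),m/K]$. Arrange $n'$ *positions* in a square array. Assign the $n$ coordinates to distinct positions so that every aligned $2\times2$ square receives at least one. All vectors below vanish at unassigned positions.

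Cut the array into $M$ square *cells*, each with $N=n'/M$ positions and side
$$\ell=\sqrt N=\Theta(\sqrt{n/m}),\qquad \ell\ge n^{\gamma/2}.$$
A *square of area $a$* is a dyadic square made of $a$ cells. Put $\sigma=\max\{s,k^{2/3}\}$. Our target is $O(\ell\sigma^{3/2})$ bit-meters. We use the following areas, all powers of four.

- *Patches* have area $a_0=4^J\in[\ln n,4\ln n)$.
- *Blocks* have area $a_1=b\in[n^{\gamma/8},4n^{\gamma/8})$.
- *Top squares* have area $a_h\in[8\sigma,32\sigma)$, where $h$ is the least integer with $b^h\ge8\sigma$.
- The intermediate areas are $a_i=b^i$ for $1<i<h$.

For large $C_0$ we have $a_0<b\le\sigma<a_h\le M$ and $2\le h\le\lceil8/\gamma\rceil$. Also $a_{i+1}\le ba_i$ and
$$b^3\log^2n=o(\ell).\tag{1}$$
Finally, set
$$d=2\lceil48/\gamma\rceil,\quad D=\lceil32/\gamma\rceil,\quad \eta=n^{-4},\quad \delta=2^{-\lceil\log^2n\rceil},\quad \tau_e=2\delta n^{5(D-e)}\ \ (0\le e\le D).$$

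Each input-node first truncates its value toward zero to a multiple of $\delta$, which leaves $O(\log^2n)$ bits. Only truncated values are used, and all ties are broken by a fixed rule. A *word* is a message of $O(\log n)$ bits. Lemma 6 sends a word over distance $L$ at cost $O(L+\ell)$.

### B. Choice of Encoding Matrix

Lemma 3 provides $4t\times n'$ matrices $\Phi_t$. A *$t$-sketch* of a set $F$ of positions consists of the $4t$ measurements $\Phi_tX_F$, where $X_F$ equals $X$ on $F$ and zero elsewhere. To *decode* it, find the $t$-sparse $z\in[-1,1]^F$ whose sketch is closest in the maximum norm to the stored values. Then round $z$ to the nearest multiples of $\eta$.

A *cluster* is a set of $r$ input-nodes of diameter $O(\sqrt r)$, with a nearby output-node as its *leader*. It is *read* when its nodes send their non-zero values to the leader. Reading costs $O(r^{3/2}\log^2n)$.

The rows of $\mathcal A$ are of three kinds. Copies count as separate rows.

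1. **Tree sketches.** Each square of area $4^j$, $0\le j\le J$, has a $t_j$-sketch, where $t_j=3^j$ for $j<J$ and $t_J=a_0$. The $1$-sketch of a cell forms a cluster.
2. **Hubs.** Each square of area $a_i$, $0\le i\le h$, contains a cluster called its *hub*. The hub stores a $3da_i$-sketch of the square and copies of all tree sketches in it. For $i\ge1$ it also stores copies of the patch hubs in the square, and for $i\ge2$ copies of the block hubs.
3. **Monitors.** These are clusters of $O(b^2)$ nodes, specified in Algorithm 2 of Appendix B. They are present only if $a_hb^2\le M$.

### C. Decoding Steps

An output-node keeps the last value sent to it. The copies let a hub compute the current estimate in its square without contacting the output-nodes.

*1) First Stage.* Each cell reads and decodes its sketch, and delivers the non-zero entry if there is one. Each patch hub is read and decodes its own sketch to a vector $z$.

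The patch hub then simulates Algorithm 1 of Appendix B for every possible advice $w$. Among those $w$ that leave every entry of the patch's estimate within $2\eta$ of $z$, it chooses one of least cost $g(w)$. It runs Algorithm 1 with that advice. If no $w$ qualifies, it does nothing.

*2) Second Stage.* Each block hub is read and decodes its own sketch to $z$. It sends $z_j$ to every output-node $j$ of the block whose current value differs from $z_j$ by more than $4\eta$.

*3) Third Stage (Clearing Stage).* If $a_hb^2>M$, all top squares are *activated*.

Otherwise, each square of area $a_hb^2$ is called a *region*, and one of its output-nodes is its *controller*. The controller uses Algorithm 2 to declare some squares of areas $a_1,\dots,a_{h-1}$ *suspicious*. The *parent* of a square of area $a_i$ is the square of area $a_{i+1}$ containing it. Among the parents of suspicious squares, the controller activates those that are maximal under inclusion.

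In either case the activated squares are disjoint. Their hubs are read, and they correct the estimate as in the second stage, with threshold $6\eta$.

## Appendix A. Proofs of Lower Bound

In the next two lemmas, $R$ is a set of coordinates, identified with their output-nodes.

**Lemma 1.** Let $T$ be a random $t$-subset of $R$. Given $T$, let $x\in\mathbb R^R$ have independent uniform $[3/4,1]$ entries on $T$ and zeros elsewhere. For every real matrix $B$ with $p$ rows, $I(T;Bx)\le3p\log n$.

*Proof.* Among the subsets of $T$ whose columns form a basis of the column space of $B_T$, choose one of largest Gram determinant by a fixed rule. Call it $T_0$. Since $|T_0|\le p$, we have $H(T_0)\le p\log(n+1)$.

By Cramer's rule and maximality, every column of $B_T$ is a combination of the basis columns with coefficients in $[-1,1]$. Hence $Bx=B_{T_0}U$, where
$$U=x_{T_0}+Cx_{T\setminus T_0}$$
and the matrix $C$ depends only on $T$ and has entries in $[-1,1]$.

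Fix the value of $T_0$. The vector $U$ lies in $[-t,t]^{|T_0|}$, so its differential entropy is at most $|T_0|\log(2t)$. Given $T$, it is $x_{T_0}$ plus an independent vector, so its differential entropy is at least $|T_0|\log(1/4)$. Therefore
$$I(T;Bx)\le H(T_0)+I(T;U\mid T_0)\le p\log(n+1)+p\log(8t)\le3p\log n.\qquad\blacksquare$$

Put $\kappa=\gamma/400$.

**Lemma 2.** Let $1\le t\le k$, $r>0$ and $|R|\ge n^{\gamma/2}t$. Suppose that at most $\kappa t$ input-nodes lie within distance $r$ of $R$, and that
$$\Pr\big[S\text{ is bad}\ \big|\ |S\cap R|=t\big]\le3/4.$$
Then $E\ge\kappa tr$.

*Proof.* Fix a value of $S\setminus R$ for which the conditional probability is still at most $3/4$. Then $T=S\cap R$ is a uniform $t$-subset of $R$. Choose $X$ on $R$ as in Lemma 1, and set $X_j=1/(100n)$ on $S\setminus R$. Let $F$ indicate a successful run, so that $\Pr[F=1]\ge1/4$.

Let $\hat T=\{j\in R:\hat X_j>3/8\}$. On success, $\|X-\hat X\|_q\le\frac14\cdot1.01\,t^{1/q}$. Each coordinate in $T\triangle\hat T$ has error at least $3/8$. Hence $|T\triangle\hat T|\le0.7t$ for every $q$.

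For $0<u<r$, let $V_u$ be the set of nodes within distance $u$ of $R$. If $F=1$, let $\Pi_u$ list the sender, receiver, round and value of each bit that enters $V_u$ from outside. If $F=0$, let $\Pi_u$ be empty. Let $L_u$ be the length of this list, and let $Y'$ be the values stored within distance $r$ of $R$.

When $F=1$, the pair $(Y',\Pi_u)$ lets us simulate $V_u$ round by round, so it determines $\hat T$. This leaves at most $(e|R|/(0.7t))^{0.7t}$ possibilities for $T$. When $F=0$, there are at most $\binom{|R|}t$ possibilities. Consequently
$$I(T;Y',\Pi_u,F)\ge\frac14\left(\log\binom{|R|}t-0.7t\log\frac{e|R|}{0.7t}\right)\ge\frac{3\gamma}{80}\,t\log n-t.$$

On the other hand, $Y'$ consists of at most $2\kappa t$ real linear functions of $X_R$, shifted by constants. Each item of $\Pi_u$ has at most $(2n)^2\cdot n^2\cdot2$ possible values. Thus $(\Pi_u,F)$ has a prefix-free description of length at most $2+5L_u\log n$. Lemma 1 gives
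$$I(T;Y',\Pi_u,F)\le6\kappa t\log n+2+5\,\mathbb E[L_u]\log n.$$
Comparing the two bounds yields $\mathbb E[L_u]\ge\kappa t$ for large $n$.

A bit from $v$ to $v'$ enters $V_u$ only if $\operatorname{dist}(v',R)\le u<\operatorname{dist}(v,R)$. This interval has length at most $\|v-v'\|$. Hence $\int_0^rL_u\,du\le E$ in every run. Taking expectations proves the lemma. $\blacksquare$

### A. Proof of Theorem 1

A disc of radius $r\ge1$ contains at most $(2r+1)^2\le9r^2$ nodes.

*The term $k$.* Let $r=\frac1{10}\sqrt{n/m}$, and let $R$ consist of the output-nodes farther than $r$ from every input-node. Then $|R|\ge n-9mr^2\ge0.9n$. By Markov's inequality, $\Pr[|S\cap R|\ge k/2]\ge4/5$. Since $P_e(E)\le1/2$, some $t\ge k/2$ satisfies the hypotheses of Lemma 2. Therefore $E=\Omega(k\sqrt{n/m})$.

*The term $s^{3/2}$.* We may now assume $s\ge k^{2/3}$. Set
$$C=1+\log\frac{72e}\kappa,\qquad t=\left\lfloor\frac s{2C}\right\rfloor,\qquad \nu=\frac{\kappa tn}{36m},\qquad r=\frac{\sqrt\nu}3.$$

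Tile the plane by half-open squares of side $r$. Let tile $i$ contain $n_i\le9r^2=\nu$ output-nodes. Let $m_i$ count the input-nodes in tile $i$ and its eight neighbours. Since $\sum m_i\le9m$, the tiles with $m_i\le18n_im/n$ contain at least $n/2$ output-nodes.

Select such tiles one at a time until their output-nodes form a set $R$ with $\nu\le|R|\le2\nu$. At most $36\nu m/n=\kappa t$ input-nodes lie within distance $r$ of $R$. Also $|R|\ge n^{\gamma/2}t$.

Sampling $S$ without replacement gives
$$\Pr[|S\cap R|=t]\ge\binom kt\Big(\frac\nu{2n}\Big)^t\Big(1-\frac{4\nu}n\Big)^k\ge\Big(\frac{\kappa k}{72em}\Big)^t\ge\Big(\frac km\Big)^{Ct}\ge\Big(\frac km\Big)^{s/2}.$$
Here we used $(1-4\nu/n)^k\ge e^{-8\nu k/n}\ge e^{-t}$ and $m\ge2k$. Since $\varepsilon\le(k/m)^s$, this probability is at least $2\varepsilon$. Lemma 2 applies and gives $E\ge\kappa tr=\Omega(s^{3/2}\sqrt{n/m})$. $\blacksquare$

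### B. Proof of Corollary 1

When $m=\Theta(k)$, we have $s=\Theta(\min\{k,\log(1/\varepsilon)\})$. The three claims follow by substitution into Theorem 1. $\blacksquare$

## Appendix B. Decoding Algorithms

### Algorithm 1: Decoding a Patch with Advice

Let $w=(w_c)$ assign a non-negative integer to each cell of a patch. We call $w$ an *advice* if $\sum_cw_c\le a_0$. There are at most $4^{a_0}=n^{O(1)}$ such vectors, so an advice is one word.

A square of area $4^j$ has *level* $j$. Define $W(c)=w_c$ for cells and, recursively for $R$ of level $j$,
$$Z(R)=W(R)\,\mathbf 1[W(R)>t_j],\qquad W(R)=\sum_{\text{quadrants }R'\text{ of }R}Z(R')\quad(j\ge1).$$

A cell is *resolved* by the smallest square that contains it and has $Z=0$. For an advice this square exists, because $t_J=a_0$. Cells with $w_c\le1$ resolve themselves. The others are resolved by *resolvers*, the squares of level $j\ge1$ with $0<W(R)\le t_j$. By induction, the sum of $w_c$ over the cells resolved by $R$ is $W(R)$.

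Each square acts through a fixed node inside it. The algorithm has three steps.

1. The hub passes $w$ down the quadtree, entering only the squares of level $j\ge1$ that contain a cell with $w_c\ge2$.
2. Each resolver $R$ of level $j$ collects all tree sketches of squares contained in $R$, including its own, to accuracy $\frac12n^{-5j-10}$. It finds the $z\in[-1,1]^R$ that fits them best in the maximum norm, subject to at most $w_c$ non-zero entries in each cell $c$.
3. It asks each cell that it resolves which entry that cell delivered. On these cells it replaces the estimate by $z$, rounded to multiples of $\eta$.

A resolver of level $j$ exchanges $O(j4^j)$ words over distance $O(2^j\ell)$. The algorithm therefore costs $O(\ell g(w))$, where
$$g(w)=\sum_{j=1}^J\ \sum_{R\text{ of level }j}\Big(2^j\,\mathbf 1\big[\max_{c\subset R}w_c\ge2\big]+16^j\,\mathbf 1[W(R)>0]\Big)\le3a_0^2.$$
This formula defines $g$ for every $w$, whether or not it is an advice. After the first stage, the estimate has at most $2a_0$ non-zero entries in each patch.

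### Algorithm 2: Finding Suspicious Squares

Consider $d$ partitions of a set, each into $r$ equal parts. Call them *spreading* if, for every collection $\mathcal P$ of at most $r/\sqrt b$ of their parts, at most $|\mathcal P|$ elements lie in $d/2$ or more members of $\mathcal P$. Parts of different partitions count as distinct. Lemma 4 supplies spreading partitions.

Fix a region. A *bucket* is a set of $bN$ positions, and a *bucket partition* divides the region into buckets. We construct $O(1)$ bucket partitions.

- **Depth 0.** For each $1\le i<h$, divide every square of area $a_i$ into $a_i/b$ buckets by $d$ spreading partitions. These are the *root buckets* of that square. For each $i$, they form $d$ bucket partitions of the region.
- **From depth $e<D$ to depth $e+1$.** Let $\mathcal B$ be a bucket partition of depth $e$. Take $d$ spreading partitions of the set $\mathcal B$, called *groupings*, into $a_h$ *groups* of $b$ *member* buckets. Divide the positions of each group into $b$ *sub-buckets* by $d$ spreading partitions. This yields $d^2$ bucket partitions of depth $e+1$.

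Each group has a *monitor*, a cluster that stores a $2b$-sketch of each of its $db$ sub-buckets. A *witness* for the group is a vector $z$ on its positions, with entries in $[-1,1]$, such that:

- $z$ has at most $b$ non-zero entries in each member and in each sub-bucket;
- the sketches of $z$ are entrywise within $\delta$ of the stored values.

The algorithm has three steps.

1. Each monitor is read. If it has no witness, it sends a one-bit *complaint* to the controller.
2. The controller assigns flags by local computation, from depth $D$ back to depth $0$. No bucket of depth $D$ is flagged. A group is *marked* if it complained or has a flagged sub-bucket. A bucket of depth less than $D$ is *flagged* if at least $d/2$ of the $d$ groups of which it is a member are marked.
3. A square of area $a_i$ is *suspicious* if at least $a_i/b^2$ of its root buckets are flagged.

## Appendix C. Proofs of Upper Bound

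We first establish the components of the circuit. Lemmas 3 and 4 are standard union-bound constructions, proved here in the form we need.

**Lemma 3 (Sketches).** For $1\le t\le n/2$ there is a $4t\times n'$ matrix $\Phi_t$ with entries in $[-1,1]$ such that:

(a) If $\|\Phi_tv\|_\infty\le\tau$ and at most $2t$ entries of $v$ exceed $\tau$ in magnitude, then $\|v\|_\infty\le n^5\tau$.

(b) If at most $t$ entries of $X_F$ exceed $\tau_0$ in magnitude, then decoding a $t$-sketch of $F$ recovers every entry of $X_F$ within $\eta$.

*Proof.* Take a standard Gaussian $4t\times n'$ matrix $G$. The distance from one column to the span of $2t-1$ others is the norm of a standard Gaussian vector of dimension greater than $2t$. It is below $1/(2n')$ with probability at most $(2n')^{-2t}$. There are at most $(n')^{2t}$ choices of columns. So for some $G$, all these distances are at least $1/(2n')$ and all entries have magnitude at most $n$.

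Put $\Phi_t=G/n$. Every $2t$-sparse $v$ satisfies
$$\|\Phi_tv\|_\infty\ge\frac{\|v\|_\infty}{4nn'\sqrt t}\ge n^{-3}\|v\|_\infty.$$
For (a), apply this to the $2t$ largest entries of $v$, whose sketch has maximum norm at most $(4n+1)\tau$.

For (b), the $t$ largest entries of $X_F$ fit the stored values within $4n\tau_0+\delta$. The best fit $z$ therefore has $\|\Phi_t(z-X_F)\|_\infty\le5n\tau_0$. By (a), $\|z-X_F\|_\infty\le5n^6\tau_0\le\eta/2$. Rounding adds at most $\eta/2$. $\blacksquare$

**Lemma 4 (Spreading Partitions).** If $|\Omega|\le4n$ and $r$ divides $|\Omega|$, then $\Omega$ has $d$ spreading partitions into $r$ parts.

*Proof.* Choose the partitions independently and uniformly. The condition is trivial for empty $\mathcal P$. For $1\le t\le r/\sqrt b$, specify $t$ parts, $t$ elements, and $d/2$ partitions for each element. There are at most $(dr|\Omega|2^d)^t$ specifications.

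The probability that each element lies in a specified part in each of its specified partitions is at most $(t/r)^{dt/2}\le b^{-dt/4}\le n^{-3t}$. The total failure probability is thus at most $\sum_{t\ge1}(16d2^d/n)^t<1$. $\blacksquare$

**Lemma 5 (Size and Placement).** The matrix has at most $KM\le m$ rows, where $K$ depends only on $\gamma$. The circuit can be placed on $\mathbb Z^2$ with a tile of constant size for each position.

*Proof.* The tree sketches use $4\sum_jt_j4^{-j}\le20$ rows per cell. Each of the $h+1$ kinds of hub uses $O(d)$ rows per cell. Each grouping uses $8d$ rows per cell, and the number of groupings in a region is bounded in terms of $h$, $d$ and $D$. None of these bounds depends on $M$, so their sum defines $K$.

In each tile, reserve one point for an output-node, one for tree sketches, one for each kind of hub, and one for each grouping. A hub with $r=O(a)$ nodes uses its reserved points in a $\lceil\sqrt r\rceil\times\lceil\sqrt r\rceil$ array of tiles. This fits inside its square, which has $aN$ tiles. The monitors of a grouping are placed in the same way, one in each square of area $b^2$ in their region.

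Place each tree sketch in the first cell of its square. A cell receives $O(a_0)\le N$ such nodes, and its own four are put in adjacent tiles. $\blacksquare$

**Lemma 6 (Words).** A word can be sent from $u$ to $v$ with $O(\|u-v\|+\ell)$ bit-meters.

*Proof.* Cut the word into $O(1)$ digits in base $b$. Number the $b$ nodes nearest to $u$, all of which lie within distance $O(\sqrt b)$. With constant-length signals, $u$ requests the attention of $v$, which serves one sender at a time.

To send the digit $i$, node $u$ gives the address of $v$ to its $i$-th neighbour. This costs $O(\sqrt b\log n)=O(\ell)$. The neighbour sends a fixed constant-length signal to $v$. Node $v$ reads $i$ from the link on which the signal arrives, and acknowledges to $u$. Constant-length tags distinguish the kinds of message. $\blacksquare$

This is pulse-position modulation in space. The algorithms of [1] likewise convey a location through the choice of link. Sending words as plain bit strings would multiply our bound by $O(\log n)$.

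Every run sends at most $M\log^{O(1)}n=o(n)$ bits. Each of the $O(1)$ steps can therefore be given its own window of $n$ rounds, which meets the deadline.

We next describe the supports on which the circuit will succeed. A set of $aN$ positions is *heavy* if it contains more than $a$ elements of $S$, and *light* otherwise. For a patch $P$, let $w^P=(|S\cap c|)_{c\subset P}$. Call $S$ *good* if the following hold, where $C_1$ is a sufficiently large constant.

- **(G1)** In each of the partitions into patches, blocks and top squares, the heavy parts contain at most $8\sigma$ elements of $S$ in total. The same holds for each bucket partition, with corresponding partitions of all regions taken together.
- **(G2)** $\sum_Pg(w^P)\le C_1(k+\sigma\log^3n)$.

**Lemma 7 (Error Probability).** $S$ is good with probability at least $1-\varepsilon$.

*Proof.* If $s=k$, every support is good. Indeed, (G1) is trivial, and at most $k$ patches contribute to (G2).

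Now let $s<k$. We first let each coordinate belong to $S$ independently with probability $k/n$. The mean number of elements in a cell is at most $\lambda=4k/M\le16Kk/m$. Take $C_0$ so large that $\lambda\le\min\{\lambda_0,\sqrt{k/m}\}$, where $\lambda_0\le e^{-4}$ is a small absolute constant.

*(G1).* Consider a partition into parts of $aN$ positions. In every case $a\ge\ln n$. A part contains exactly $t>a$ elements with probability at most $(\lambda a)^t/t!\le(e\lambda)^t$. Let $V$ be the total number of elements in heavy parts. By independence,
$$\mathbb E\,\lambda^{-V/2}\le\Big(1+\sum_{t>a}(e\sqrt\lambda)^t\Big)^M\le(1+e^{-a})^M\le e.$$
Hence $\Pr[V>8\sigma]\le e\lambda^{4\sigma}\le e(k/m)^{2\sigma}$.

*(G2).* Put $\theta_j=1+2^{-j}$. Let $\phi_j$ be the largest value of $\mathbb E[e^{\theta_jZ(R)}-1]$ over squares $R$ of level $j$, computed from the true counts. Then $\phi_0\le e^{(e^2-1)\lambda}-1\le8\lambda$.

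For $1\le j<J$, a non-zero $Z(R)$ equals $W(R)$ and exceeds $3^j$. Since $\theta_{j-1}-\theta_j=2^{-j}$,
$$e^{\theta_jZ(R)}-1\le e^{-(3/2)^j}\big(e^{\theta_{j-1}W(R)}-1\big).$$
The four quadrants are independent. So, as long as $\phi_{j-1}\le1$,
$$\phi_j\le e^{-(3/2)^j}\big((1+\phi_{j-1})^4-1\big)\le15e^{-(3/2)^j}\phi_{j-1}.$$
We have $\prod_{i=1}^j15e^{-(3/2)^i}=O(8^{-j})$. For small $\lambda_0$, induction therefore gives $\phi_j\le1$ and $\phi_j=O(\lambda8^{-j})$ for all $j<J$.

A square of level $j\ge1$ has $W>0$ with probability at most $4\phi_{j-1}$. It contains a cell with two or more elements with probability at most $\min\{1,4^j\lambda^2\}$. Thus
$$\mathbb E\sum_Pg(w^P)\le M\sum_{j=1}^J\Big(2^{-j}\min\{1,4^j\lambda^2\}+4^{j+1}\phi_{j-1}\Big)=O(M\lambda)=O(k).$$

The variables $g(w^P)$ are independent and lie in $[0,H]$, where $H=3a_0^2$. Each satisfies $\mathbb Ee^{g/H}\le e^{2\mathbb Eg/H}$. Their sum therefore exceeds twice its mean by more than $2H\sigma\ln(m/k)$ with probability at most $(k/m)^{2\sigma}$.

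Finally, $|S|=k$ has probability at least $1/(n+1)$, since $k$ is the mode. Conditioned on this event, $S$ is uniform, and it fails to be good with probability
$$O(n)\,(k/m)^{2\sigma}\le(k/m)^\sigma\le\varepsilon.\qquad\blacksquare$$

**Lemma 8 (Light Patches).** In a light patch $P$, the first stage leaves every entry within $3\eta$ of $X$, and the chosen advice satisfies $g(w)\le g(w^P)$.

*Proof.* By Lemma 3(b), the hub's vector is within $\eta$ of $X_P$. It therefore suffices to show that the advice $w^P$ produces an estimate within $\eta$ of $X_P$. Cells with at most one non-zero entry are covered by Lemma 3(b).

Let $R$ be a resolver of level $j$, let $z$ be its best fit, and put $v=z-X_R$ and $\xi=n^{-5j-10}$. Since $X_R$ is a candidate for the fit, every tree sketch of $v$ inside $R$ has maximum norm at most $\xi$.

We claim that $|v|\le n^{5(i+1)}\xi$ on the cells of $R$ resolved at level $i\le j$. Suppose $R'$ of level $i$ resolves some cells. On those cells, $v$ has at most $2W(R')\le2t_i$ non-zero entries. Any other cell of $R'$ was resolved at a lower level, so $|v|\le n^{5i}\xi$ there by induction. Lemma 3(a), applied to the sketch of $R'$, proves the claim.

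At level $j$ the error is at most $n^{-5}$ before rounding, and at most $\eta$ after it. $\blacksquare$

**Lemma 9 (Overload Detection).** Suppose that $S$ is good and $a_hb^2\le M$. Then, for every input vector with support $S$:

(a) The whole circuit has $O(\sigma/b)$ complaints and flagged buckets.

(b) A square of area $a_i$, $1\le i<h$, that is not suspicious has at most $3da_i$ entries exceeding $\tau_0$ in magnitude.

*Proof.* Fix a region, and let $u$ be the number of heavy buckets in all its bucket partitions. By (G1), the sum of $u$ over the regions is $O(\sigma/b)$. A grouping has $a_h\ge8\sigma$ groups, so $u=o(a_h/\sqrt b)$. The spreading property therefore applies to any $O(u)$ groups formed from one bucket partition.

(a) If a group has no heavy member and no heavy sub-bucket, the restriction of $X$ is a witness. So there are at most $(d+1)u$ complaints.

Suppose that $O(u)$ buckets of depth $e+1$ are flagged. Then $O(u)$ groups of depth-$e$ buckets are marked. By spreading, $O(u)$ buckets of depth $e$ are flagged. Since $D$ is constant, induction from depth $D$ and summation over the regions prove (a).

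(b) Call a bucket of depth $e$ *overloaded* if more than $2b$ of its entries exceed $\tau_e$ in magnitude. Call it *missed* if it is overloaded and not flagged. Overloaded buckets are heavy. We show that no root bucket is missed.

First, suppose that a group has a witness $z$ and an overloaded member of depth $e$. On a sub-bucket that is not overloaded, $X-z$ has at most $3b$ entries exceeding $\tau_{e+1}$ in magnitude. Its $2b$-sketch has maximum norm at most $2\delta\le\tau_{e+1}$. By Lemma 3(a), $|X-z|\le n^5\tau_{e+1}=\tau_e$ on that sub-bucket.

The overloaded member contains more than $b$ positions $j$ with $|X_j|>\tau_e$ and $z_j=0$. For each of them, all $d$ sub-buckets containing it must be overloaded. By spreading,
$$\text{such a group has more than }\sqrt b\text{ overloaded sub-buckets.}\tag{2}$$

Let $f_e$ be the largest number of missed buckets in one partition of depth $e$, so that $f_e\le u$. For $e<D$, take a partition attaining $f_e$. Let $\mathcal P$ consist of its unmarked groups that have a missed member. Then $|\mathcal P|\le du$, and each missed bucket belongs to more than $d/2$ groups in $\mathcal P$. Spreading gives $|\mathcal P|\ge f_e$.

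Each group in $\mathcal P$ has a witness and no flagged sub-bucket. By (2), it has more than $\sqrt b$ missed sub-buckets. These lie in $d^2$ partitions of depth $e+1$, so
$$d^2f_{e+1}\ge\sqrt b\,f_e.$$
Since $f_D\le n$ and $b^{D/2}\ge n^2$, we obtain $f_0\le d^{2D}/n<1$. So no root bucket is missed.

Now take a square of area $a_i$ that is not suspicious. Fewer than $a_i/b^2\le(a_i/b)/\sqrt b$ of its root buckets are flagged. By spreading, at most $a_i/b^2$ of its positions have all $d$ of their root buckets flagged. Every other entry exceeding $\tau_0$ lies in one of at most $da_i/b$ unflagged root buckets, each of which holds at most $2b$ such entries. The total is at most $a_i/b^2+2da_i\le3da_i$. $\blacksquare$

### A. Proof of Theorem 2 and Corollary 2

Lemma 5 bounds the number of measurements. By Lemma 7, it remains to show that the run succeeds whenever $S$ is good.

*Accuracy.* Since $a_h\ge8\sigma$, (G1) shows that every top square is light. An activated square below the top level is not suspicious, since its parent would otherwise contradict maximality. By Lemmas 9(b) and 3(b), every activated hub decodes within $\eta$. The final error in its square is therefore at most $7\eta$.

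A block outside all activated squares is not suspicious. Its hub decodes within $\eta$, so the error there is at most $5\eta$. Hence, for every $q$,
$$\|X-\hat X\|_q\le7\eta n\le n^{-2}\le n^{-1}\|X\|_q.$$

*Reading the small clusters.* Cells, patch hubs, block hubs and monitors have $O(b^2)$ nodes each. By (1), reading one costs $O(\ell)$. A cluster whose positions miss $S$ stores only zeros, and the rules then call for no message. Each coordinate is measured by $O(1)$ clusters. All these readings, together with the deliveries by cells, therefore cost $O(k\ell)$.

*First stage.* There are at most $8\sigma$ heavy patches, and each costs $O(a_0^2\ell)$. By Lemma 8 and (G2), Algorithm 1 costs $O(\ell(k+\sigma\log^3n))$ in total.

*Second stage.* The hub of a light block decodes within $\eta$. It sends no correction into a light patch, and none to a coordinate where both $X$ and the estimate vanish. So it sends at most $|S\cap P|+2a_0\le3|S\cap P|$ corrections into a heavy patch $P$.

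The hub of a heavy block $B$ sends at most $(3d+2)b=O(|S\cap B|)$ corrections. By (G1), there are $O(\sigma)$ corrections in all. They cost $O(\sigma\sqrt b\,\ell)$.

*Activation.* If $a_hb^2>M$, reading all top hubs costs
$$O(M\sqrt{a_h}\log^2n)=O(\sigma^{3/2}b^2\log^2n).$$

Otherwise, Lemma 9(a) gives $O(\sigma/b)$ complaints and activation signals. Each travels distance $O(b\sqrt\sigma\,\ell)$, for a total of $O(\sigma^{3/2}\ell)$. The same lemma shows that there are $O(\sigma b/a_i)$ suspicious squares of area $a_i$. Waking and reading the hub of the parent of one of them costs
$$O(a_{i+1}^{3/2}\log^2n)=O(ba_i\sqrt\sigma\log^2n).$$
Summing over these squares and over the $O(1)$ values of $i$ again gives $O(\sigma^{3/2}b^2\log^2n)$. By (1), this is $O(\sigma^{3/2}\ell)$.

*Final corrections.* After the second stage, light blocks have error at most $5\eta$, so activated hubs send nothing into them. The estimate in a heavy block $B$ has $O(b)$ non-zero entries, so $B$ receives $O(|S\cap B|)$ corrections. By (G1), there are $O(\sigma)$ corrections, each of cost $O(\sqrt\sigma\,\ell)$.

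Since $k\le\sigma^{3/2}$, $b\le\sigma$ and $\log^3n\le\sqrt\sigma$, the total is
$$\mu=O(\ell\sigma^{3/2})=O\big(\sqrt{n/m}\,(k+s^{3/2})\big).$$
This proves parts 1–3.

*Part 4.* Let $m=\Theta(k)$. The small readings and the deliveries by cells cost $O(k\ell)$ on every input. Five steps remain: Algorithm 1, the block corrections, the complaints, activation with reading, and the final corrections.

Before each step, the nodes that initiate it know their shares of the cost bound used above, such as $\ell g(w)$ or the number of corrections times the side of the square. There are $O(1)$ such nodes per cell. Add their shares by passing one word along a path through adjacent cells, and return a stop-or-continue signal along the same path. This costs $O(M\ell)=O(k\ell)$.

Stop the run if the sum exceeds the bound proved for good supports. Good supports are unaffected, and every run now costs $O(\ell\sigma^{3/2})$.

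Corollary 2 follows from Theorems 1 and 2. For its last statement, take $\gamma=\min\{\beta/2,1-\beta\}$ and $m=\lceil C_0k\rceil$, and use Corollary 1 for the impossibility. $\blacksquare$
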